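# Sharp Low-Temperature Asymptotics for Kullback–Leibler Optimized MCMC in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pCN sampler whose proposals are built from the best Gaussian approximation of the target in Kullback–Leibler divergence. Pinski, Simpson, Stuart and Weber proved that its acceptance rate is insensitive to the temperature for one scalar target, and asked for spectral gap estimates for conditioned diffusions. For a class of conditioned diffusions containing their double-well example, we compute the low-temperature limits of the minimal divergence and of the acceptance rate, and we prove that no Gaussian gives a higher limiting rate. The optimized sampler reaches any given accuracy in a number of steps that stays bounded as the temperature $\varepsilon$ tends to zero. For the double well its spectral gap is nevertheless at most $e^{-c/\varepsilon^2}$, and no choice of Gaussian and step size gives a uniform gap. For a class of symmetric single wells the gap has a positive limit, which we determine.

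## 1. Introduction

Measures on path space become hard to sample at low temperature, because they concentrate far from the Gaussian measure used to define them. Pinski, Simpson, Stuart and Weber [14] proposed fitting a Gaussian in Kullback–Leibler (KL) divergence and using it in the preconditioned Crank–Nicolson (pCN) algorithm. Their rigorous results [14, Propositions A.2–A.4] concern the scalar density proportional to $\exp(-(x^4+x^2/2)/\varepsilon)$, for which the optimized independence sampler has acceptance rate tending to one. For conditioned diffusions their evidence is numerical, and they pose the problem of proving improved spectral gaps with respect to temperature. We extend their analysis to conditioned diffusions, with exact constants, and show that the answer to the spectral gap question depends on the potential.

### 1.1. Abstract Framework

Let $\nu=N(m,\Sigma)$, $\Sigma\ne0$, be a Gaussian measure on a separable Hilbert space. Let $\mu$ be an equivalent probability measure and put $w=d\mu/d\nu$. Given $\beta\in(0,1]$, put $\rho=\sqrt{1-\beta^2}$. From a state $u$, Algorithm 5.2 of [14] proposes
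$$v=m+\rho(u-m)+\beta\xi,\qquad \xi\sim N(0,\Sigma),$$
and accepts with probability $1\wedge e^T$, where $T=\log w(v)-\log w(u)$. We write $Q$ for the proposal kernel, $P$ for the kernel of the chain, and $\pi=\pi_\nu$ for the measure $\nu(du)Q(u,dv)$.

Let $\alpha(u)$ be the probability of accepting a move from $u$. Its essential infimum is $\alpha_*$, and the acceptance rate is $\bar\alpha(\nu,\beta)=\mathbb E^\mu\alpha=\mathbb E^\pi[w(u)\wedge w(v)]$. The worst autocovariance of the stationary chain and the spectral gap are
$$\Gamma(n)=\sup_{0\le\varphi\le1}\operatorname{Cov}\big(\varphi(u^{(0)}),\varphi(u^{(n)})\big),\qquad \operatorname{gap}(\nu,\beta)=\inf_\varphi\frac{\mathcal E(\varphi)}{\operatorname{Var}_\mu\varphi},$$
where $\mathcal E(\varphi)=\frac12\mathbb E^\pi[(w(u)\wedge w(v))(\varphi(u)-\varphi(v))^2]$.

Our main target is the conditioned diffusion
$$\frac{d\mu^\varepsilon}{d\mu_0}(u)=\frac{e^{-\Phi(u)}}{Z_\varepsilon},\qquad \Phi(u)=\frac1{\varepsilon^2}\int_0^1V(u(t))\,dt,\tag{1.1}$$
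where $\mu_0$ is the standard Brownian bridge from $a\ge0$ to $0$. The following assumption is in force throughout.

**Assumption 1.1.** The potential $V\ge0$ is smooth, its derivatives grow at most polynomially, and $\liminf_{|x|\to\infty}V(x)>0$. Moreover $V(0)=0$, $V>0$ on $(0,a]$, $\omega:=\sqrt{V''(0)}>0$, and $V''\ge\omega^2$ at every zero of $V$.

Let $\mathcal A$ be the set of all Gaussian measures equivalent to $\mu_0$. A family $\nu^\varepsilon\in\mathcal A$ is *near-optimal* if $D_{\rm KL}(\nu^\varepsilon\|\mu^\varepsilon)-\inf_{\nu\in\mathcal A}D_{\rm KL}(\nu\|\mu^\varepsilon)\to0$. Exact minimizers exist by [15]. Put
$$\sigma^2=\frac{V'''(0)^2}{72\,\omega^4},\qquad U(x)=V(x)-\tfrac12\omega^2x^2 .$$
We prove the following as $\varepsilon\to0$.

- The minimal divergence tends to $\sigma^2/2$ (Theorem 3.5).
- The acceptance rate of any near-optimal family tends to $\operatorname{Erfc}(\frac\sigma2\sqrt{1-\rho^3})$, and no Gaussian does better (Theorem 4.2).
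- The limiting autocovariance is at most $e^{-c\log^2n}$, and this is sharp up to the constant if $\sigma>0$. Standard pCN needs at least $c/\varepsilon$ steps, whatever its step size (Theorem 4.3).
- The gap is at most $e^{-c/\varepsilon^2}$ if $U$ takes a negative value (Theorem 5.1). It has an explicit positive limit for a class of even convex $U$ (Theorem 5.2).

The double well of [14, Section 6.2], whose reference measure has inverse covariance $-\frac12d^2/dt^2$, takes the form (1.1) when its path is written as $1-\sqrt2u$. Then $V(x)=x^2(\sqrt2-x)^2$, $a=1/\sqrt2$ and $\sigma=1/2$. The minimal divergence tends to $1/8$. At the step size $\beta=0.6$ used there, the limiting acceptance rate is about $0.805$.

### 1.2. Relation to Previous Work

Spectral gaps for pCN that are uniform in the dimension are proved in [5, 2, 8]. These results do not give uniformity in $\varepsilon$ for (1.1). In fixed finite dimension, Rudolf and Sprungk [17] prove that Laplace-based proposals have noise-robust acceptance rates and jump distances, and a robust gap when the target is Gaussian. Egéa, Gu, Rudolf and Sprungk [4] give conditions under which the gap of a Laplace-based independence sampler tends to one. In both papers the approximation error vanishes in the limit, which is false for (1.1) when $\sigma>0$.

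The closest work on acceptance rates is that of Pitt [16], on Laplace proposals in growing finite dimension. He splits the cubic Taylor term into its first and third Hermite components and proves a central limit theorem for them. He then obtains the limiting acceptance rate under a uniform integrability condition, and bounds autocorrelation times for a safeguarded chain. That decomposition and the form of the acceptance formula are therefore not new here. We prove the uniform integrability for the nonconvex path measure (1.1), optimize over all Gaussians, and analyze the mixing and the gap of the unmodified chain.

On the approximation side, Lu, Stuart and Weber [10] find the $\Gamma$-limit of the rescaled KL problem for a related vector-valued model. This resolves the divergence at order $\varepsilon^{-1}$, whereas sampling performance is decided at order one. Katsevich and Rigollet [7] use the fact that KL optimality removes the Hermite components of orders one and two, in a finite-dimensional regime with small error.

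### 1.3. Outline

Section 2 gives a dimension-free formula for the gap and applies it to the scalar example of [14]. Section 3 solves the KL problem for (1.1). Section 4 treats acceptance rates and autocovariances, Section 5 treats spectral gaps, and Section 6 concludes. Appendix A proves the uniform integrability estimate. The positive constants $c,C,K$ do not depend on $\varepsilon$, which is always taken sufficiently small.

## 2. Scalar Example

We first prove a general estimate, valid in any dimension. We then use it to strengthen the scalar result of [14] from the mean acceptance rate at $\beta=1$ to the spectral gap at every $\beta$.

### 2.1. A Formula for the Spectral Gap

On $L^2(\nu)$ the operator $Q$ multiplies the $n$th Wiener chaos by $\rho^n$. Nelson's hypercontractive inequality [3], combined with Hölder's inequality, gives
$$\mathbb E^\pi|\varphi(u)\psi(v)|\le\|\varphi\|_{L^{1+\rho}(\nu)}\|\psi\|_{L^{1+\rho}(\nu)}.\tag{2.1}$$
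Since $Q\ge0$ and $w(u)\wedge w(v)=\int_0^\infty1_{w(u)>t}1_{w(v)>t}\,dt$, the operator $P$ is positive semidefinite, as in [18]. Testing with indicators of small sets on which $\alpha$ is nearly minimal gives $\operatorname{gap}\le\alpha_*$.

**Proposition 2.1.** *Let $\delta$ be the norm of $1\wedge|T|$ in $L^{2/(1-\rho)}(\pi)$. Then*
$$\big|\operatorname{gap}(\nu,\beta)-\min\{1-\rho,\alpha_*\}\big|\le\delta+\min\{\sqrt\delta,\,1-\alpha_*\}.$$

*Proof.* Multiplication by $\sqrt w$ maps $L^2(\mu)$ unitarily onto $L^2(\nu)$. It turns $P$ into $\tilde Q+r$, where $\tilde Q(u,dv)=e^{-|T|/2}Q(u,dv)$ and $r$ is multiplication by $1-\alpha$. Hölder's inequality and (2.1) give
$$|\langle\varphi,(Q-\tilde Q)\varphi\rangle|\le\delta\,\|\varphi(u)\varphi(v)\|_{L^{2/(1+\rho)}(\pi)}\le\delta\|\varphi\|_2^2 .$$
Let $\Lambda$ denote the second largest min–max value of a self-adjoint operator. It follows that $|1-\operatorname{gap}-\Lambda(Q+r)|\le\delta$.

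Put $M=\max\{\rho,1-\alpha_*\}$. Both $Q$ and $r$ are positive and $\nu$ has no atoms, so $\Lambda(Q+r)\ge\max\{\Lambda(Q),\Lambda(r)\}=M$.

Let $Q_0$ be $Q$ minus the projection onto constants. Then $\Lambda(Q+r)\le\|Q_0+r\|\le M+1-\alpha_*$. We also have
$$\|Q_0+r\|\le M+\|r^{1/2}Q_0^{1/2}\|.$$
This inequality [9] follows by writing $Q_0+r=AA^*$ with the row $A=(Q_0^{1/2},r^{1/2})$, and splitting $A^*A$ into its diagonal and off-diagonal blocks. Finally, (2.1) and Hölder's inequality give
$$\|r^{1/2}Q_0^{1/2}\|^2\le\sup_{\|\varphi\|_2=1}\|r^{1/2}\varphi\|_{1+\rho}^2\le\|r\|_{(1+\rho)/(1-\rho)}\le\delta,$$
because $r(u)\le\mathbb E^\pi[1\wedge|T|\mid u]$. ∎

### 2.2. Sampling of the Target Distribution

Write $\mathrm{He}(x;g)=x^4-6gx^2+3g^2=(x^2-3g)^2-6g^2$ for the fourth Hermite polynomial with variance $g$.

**Corollary 2.2.** *For the target proportional to $\exp(-(x^4+x^2/2)/\varepsilon)\,dx$, its KL-optimal Gaussian $\nu$, and fixed $\beta\in(0,1]$,*
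$$\alpha_*=1-O(\varepsilon),\qquad\operatorname{gap}(\nu,\beta)=1-\rho+O(\varepsilon).$$

*Proof.* By [14, Section 2.1], $\nu=N(0,g)$ with $12g^2+g=\varepsilon$. Hence $-\log w=\varepsilon^{-1}\mathrm{He}(x;g)+\text{const}$. With $y=u/\sqrt g$ and $\xi$ standard normal,
$$T=\varepsilon^{-1}g^2\big(\mathrm{He}(y;1)-\mathrm{He}(\rho y+\beta\xi;1)\big).$$
Since $g\le\varepsilon$, we get $\delta=O(\varepsilon)$. Convexity gives $(\rho y+\beta\xi)^4\le\rho y^4+C\xi^4$, so $T\ge-C\varepsilon(1+\xi^4)$ for every $y$. Thus $1-\alpha_*=O(\varepsilon)$, and Proposition 2.1 applies. ∎

## 3. Gaussian Approximations

From now on $\mu=\mu^\varepsilon$ is given by (1.1). Subsection 3.1 constructs a Laplace approximation, Subsection 3.2 corrects its mean, and Subsection 3.3 compares the result with every other Gaussian.

### 3.1. The Laplace Approximation

Put $L=1/\varepsilon$ and $X_s=u(\varepsilon s)$ for $0\le s\le L$, so that $\Phi=\varepsilon^{-1}\int_0^LV(X_s)\,ds$. Let $\mathbb W$ be the law of $a+\sqrt\varepsilon B$, where $B$ is a standard Brownian motion. Then $\mu_0$ is $\mathbb W$ conditioned on $X_L=0$.

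Fix a compact interval $I$ that contains $[0,a]$ in its interior and contains no zero of $V$ other than $0$. Choose a smooth $f$ with $f(x)=\operatorname{sgn}(x)\sqrt{2V(x)}$ on $I$, with $f(x)=\omega x$ for large $|x|$, and with $f(x)/x\ge c$ for $x\neq0$. Define
$$W(x)=\int_0^xf,\qquad J=W(a)+\frac\omega2,\qquad z_\varepsilon=\varepsilon^{-1/2}e^{-J/\varepsilon}.$$
Let $\bar x'=-f(\bar x)$ with $\bar x(0)=a$, and put $k(s)=f'(\bar x(s))$. Both $\bar x$ and $k-\omega$ decay exponentially. We write $X=\bar x+\sqrt\varepsilon\,y$.

Let $\widehat V(s,\cdot)$ and $\widehat W(s,\cdot)$ be the second-order Taylor polynomials of $V$ and $W$ at $\bar x(s)$. Since $V=f^2/2$ on $I$, we have $\frac12(\partial_x\widehat W)^2-\partial_s\widehat W=\widehat V$. Let $\mathbb G$ be the law of $X$ when $dy=-ky\,ds+dB$ and $y_0=0$. The drift of $X$ is then $-\partial_x\widehat W$, so the formulas of Girsanov and Itô give
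$$\frac{d\mathbb G}{d\mathbb W}\Big|_{[0,t]}=\exp\Big(\frac{W(a)-\widehat W(t,X_t)}\varepsilon+\frac12\int_0^tk\,ds-\frac1\varepsilon\int_0^t\widehat V(s,X_s)\,ds\Big).\tag{3.1}$$

The *Laplace approximation* $\gamma$ is $\mathbb G$ conditioned on $X_L=0$. The density of $X_L$ at $0$ is of order $1$ under $\mathbb W$ and of order $\varepsilon^{-1/2}$ under $\mathbb G$. Conditioning (3.1) therefore yields
$$\frac{d\gamma}{d\mu_0}=\frac1{\widehat Z_\varepsilon}\exp\Big(-\frac1\varepsilon\int_0^L\widehat V(s,X_s)\,ds\Big),\qquad\widehat Z_\varepsilon\asymp z_\varepsilon.\tag{3.2}$$

Under $\gamma$ the mean of $y$ is $O(e^{-cL})$, uniformly in $s$. Its covariance is
$$G(s,t)=G_0(s,t)-\frac{G_0(s,L)G_0(t,L)}{G_0(L,L)},\qquad G_0(s,t)=\int_0^{s\wedge t}e^{-\int_r^sk-\int_r^tk}\,dr.$$
Consequently
$$|G(s,t)|\le Ce^{-\omega|s-t|},\qquad G(s,s+r)\to\frac{e^{-\omega|r|}}{2\omega}\quad\text{as } s,\ L-s\to\infty.\tag{3.3}$$

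We have $d\mu/d\gamma=(\widehat Z_\varepsilon/Z_\varepsilon)e^{-R}$, where $R=\varepsilon^{-1}\int_0^L(V(X_s)-\widehat V(s,X_s))\,ds$. With $\tilde y=y-\mathbb E^\gamma y$, define
$$F=\frac{\sqrt\varepsilon}6\int_0^LV'''(\bar x)\big(\tilde y^3-3G(s,s)\tilde y\big)\,ds,\qquad Y=\frac{\sqrt\varepsilon}2\int_0^LV'''(\bar x)G(s,s)\tilde y\,ds.$$
These belong to the third and first Wiener chaos of $\gamma$, respectively. Their sum is the cubic Taylor term of $R$, up to an exponentially small error. By (3.3), the quartic term $\frac\varepsilon{24}\int V''''(\bar x)y^4ds$ has bounded mean and variance $O(\varepsilon^2L)$. The Taylor remainder has $L^2$ norm $O(\varepsilon^{3/2}L)$. Hence
$$\mathbb E^\gamma R=O(1),\qquad\|R-\mathbb E^\gamma R-F-Y\|_{L^2(\gamma)}=O(\sqrt\varepsilon).\tag{3.4}$$
Dominated convergence and (3.3) also give
$$\mathbb E^\gamma F^2\to\frac{V'''(0)^2}6\int_{\mathbb R}\Big(\frac{e^{-\omega|r|}}{2\omega}\Big)^3dr=\sigma^2,\qquad\mathbb E^\gamma Y^2\to\frac{V'''(0)^2}{16\omega^4}=\frac92\sigma^2.\tag{3.5}$$

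This expansion describes only paths that are typical for $\gamma$. The next result, proved in Appendix A, shows that $\mu$ does not put its mass elsewhere, for instance in another well.

**Proposition 3.1.** *We have $Z_\varepsilon\asymp z_\varepsilon$ and $\lim_{M\to\infty}\limsup_{\varepsilon\to0}\mu(d\mu/d\gamma>M)=0$.*

### 3.2. Correction of the Mean

By a *quadratic polynomial* we mean an element of the sum of the Wiener chaoses of orders $0,1,2$. The next lemma is a case of asymptotic independence on Wiener chaos [12]. We prove it by the method of [13]; see [11] for the Malliavin calculus used.

**Lemma 3.2.** *Let $\varepsilon\to0$ along a sequence, and let the step sizes converge to $\beta\in(0,1]$. Under $\pi_\gamma$, the pair $(F(u),F(v))$ converges in law to a centered Gaussian pair $(N_1,N_2)$ with variances $\sigma^2$ and covariance $\rho^3\sigma^2$. It is asymptotically independent of any finite collection of quadratic polynomials of $(u,v)$ that are bounded in $L^2(\pi_\gamma)$.*

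*Proof.* For a symmetric kernel $\phi$ of order three, put $\kappa(\phi)=\sup_{\|h\|=1}\|\phi\otimes_1h\|$. This is the norm of $\phi$ as an operator from vectors to two-tensors, and also the norm of the adjoint. Hence $\|\phi\otimes_j\psi\|\le\kappa(\phi)\|\psi\|$ for $j=1,2$ and any kernel $\psi$ of order at least $j$.

Write $\tilde y_s$ as the Wiener integral of $e_s$, so that $\langle e_s,e_t\rangle=G(s,t)$. The kernel of $F$ is $\phi=\frac{\sqrt\varepsilon}6\int V'''(\bar x)e_s^{\otimes3}ds$. By (3.3), the integral operators with kernels $G$ and $G^2$ are uniformly bounded on $L^2(0,L)$. Therefore
$$\|\phi\otimes_1h\|^2\le C\varepsilon\int_0^L\langle e_s,h\rangle^2ds\le C\varepsilon\|h\|^2.$$
The kernel of a fixed linear combination $\tilde F=t_1F(u)+t_2F(v)$ thus has $\kappa=O(\sqrt\varepsilon)$.

Let $p$ be a real quadratic polynomial bounded in $L^2$, and let $D$ be the Malliavin derivative. By the product formula, $\frac13\|D\tilde F\|^2-\operatorname{Var}\tilde F$ and $\langle D\tilde F,Dp\rangle$ are sums of multiple integrals of contractions of order one or two with the kernel of $\tilde F$. Both therefore tend to zero in $L^2$.

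Set $\psi(\theta)=\mathbb Ee^{i\theta\tilde F+ip}$. Integration by parts gives, uniformly for $\theta\in[0,1]$,
$$\psi'(\theta)=-\tfrac13\mathbb E\big[\langle D\tilde F,\theta D\tilde F+Dp\rangle e^{i\theta\tilde F+ip}\big]=-\theta\operatorname{Var}(\tilde F)\psi(\theta)+o(1).$$
Hence $\psi(1)=e^{-\operatorname{Var}\tilde F/2}\,\mathbb Ee^{ip}+o(1)$. Since $\operatorname{Cov}(F(u),F(v))\to\rho^3\sigma^2$, both claims follow. ∎

Define $\nu_*$ by $d\nu_*/d\gamma=\exp(-Y-\frac12\mathbb E^\gamma Y^2)$. This is $\gamma$ with the mean of $X_s$ shifted by
$$-\frac\varepsilon2\int_0^LG(s,t)V'''(\bar x(t))G(t,t)\,dt.$$
In the original variables its inverse covariance is the Dirichlet operator $-d^2/dt^2+\varepsilon^{-2}V''(\bar x(t/\varepsilon))$. It thus belongs to the Schrödinger class of [14].

**Proposition 3.3.** *In $L^2(\gamma)$,*
$$\log\frac{d\mu}{d\nu_*}=-F-\frac{\sigma^2}2+o(1).\tag{3.6}$$
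*Moreover $D_{\rm KL}(\nu_*\|\mu)\to\sigma^2/2$ and $D_{\rm KL}(\gamma\|\mu)\to11\sigma^2/4$.*

*Proof.* By (3.4), $\log(d\mu/d\gamma)=-F-Y-d_\varepsilon+o(1)$ in $L^2(\gamma)$, where $d_\varepsilon=D_{\rm KL}(\gamma\|\mu)$. By Proposition 3.1, $d_\varepsilon$ is bounded and $d\mu/d\gamma$ is uniformly integrable along any sequence $\varepsilon\to0$. Every limit in law of $d\mu/d\gamma$ therefore has mean one.

By Lemma 3.2 and (3.5), $F+Y$ converges in law to $N(0,\frac{11}2\sigma^2)$. This forces $d_\varepsilon\to\frac{11}4\sigma^2$, which gives (3.6).

Both $d\nu_*/d\gamma$ and $F\,d\nu_*/d\gamma$ are bounded in $L^2(\gamma)$. So the error in (3.6) vanishes in $L^1(\nu_*)$, and $\mathbb E^{\nu_*}F\to0$ by Lemma 3.2. ∎

### 3.3. Identification of the Minimizer

Let $H(\nu,\mu)=\int\sqrt{d\nu\,d\mu}$ be the Hellinger affinity. By the Feldman–Hájek theorem [3], two equivalent Gaussians can be written in common coordinates as $\bigotimes_jN(0,1)$ and $\bigotimes_jN(m_j,\lambda_j)$. Their affinity is
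$$\prod_j\cosh(\tfrac12\log\lambda_j)^{-1/2}\exp\Big(-\frac{m_j^2}{4(1+\lambda_j)}\Big).\tag{3.7}$$
Call two families of Gaussians *comparable* if their affinity is bounded below, or equivalently if
$$\sum_j(m_j^2+\log^2\lambda_j)\le C.\tag{3.8}$$
The log density ratio is then a quadratic polynomial, bounded in $L^2$ under either measure. Both relative entropies are bounded, so both density ratios are uniformly integrable.

**Proposition 3.4.** *Let $\varepsilon\to0$ along a sequence, let $\nu=\nu^\varepsilon\in\mathcal A$ be arbitrary, and let the step sizes converge to $\beta\in(0,1]$. Put $S=\log(d\nu_*/d\nu)$. Along a subsequence, one of the following holds.*

*(a) $H(\nu,\mu)\to0$.*

*(b) The family $\nu$ is comparable with $\gamma$, the densities $w$ are uniformly integrable under $\nu$, and under $\pi_\nu$*
$$\big(F(u),F(v),S(u),S(v),w(u),w(v)\big)\Rightarrow\big(N_1,N_2,S_1,S_2,e^{S_1}w_1,e^{S_2}w_2\big).$$
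*Here $(N_1,N_2)$ is as in Lemma 3.2 and $w_i=e^{-N_i-\sigma^2/2}$. The pair $(S_1,S_2)$ is square integrable and independent of $(N_1,N_2)$, and $\mathbb Ee^{S_i}=1$.*

*Proof.* Suppose that $H(\nu,\mu)\ge c$. For every $M$,
$$H(\nu,\mu)\le\sqrt M\,H(\nu,\gamma)+\mu(d\mu/d\gamma>M)^{1/2}.$$
By Proposition 3.1, $\nu$ is comparable with $\gamma$. It is also comparable with $\nu_*$, which is a shift of $\gamma$ of bounded Cameron–Martin norm.

Use the coordinates $(u_j,(v_j-\rho u_j)/\beta)$, with the current step size. In these, $\pi_\gamma$ is standard Gaussian, while $\pi_\nu$ has independent factors $N(m_j,\lambda_j)$ and $N((1-\rho)m_j/\beta,\lambda_j)$. Since $1-\rho\le\beta$, the two are comparable.

Apply Lemma 3.2 to $S(u)$, $S(v)$ and $\log(d\pi_\nu/d\pi_\gamma)$, along a subsequence on which they converge jointly in law. By uniform integrability, the limit under $\pi_\nu$ is the limit under $\pi_\gamma$ reweighted by a density independent of $(N_1,N_2)$. Such a reweighting preserves the law of $(N_1,N_2)$ and its independence from $(S_1,S_2)$.

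Uniform integrability of $d\nu_*/d\nu$ gives $\mathbb Ee^{S_i}=1$. The error in (3.6) vanishes in $\nu$-probability, which identifies the limits of $w(u)$ and $w(v)$. These limits have mean one, so $w$ is uniformly integrable. ∎

**Theorem 3.5.** *As $\varepsilon\to0$,*
$$\inf_{\nu\in\mathcal A}D_{\rm KL}(\nu\|\mu^\varepsilon)\to\frac{\sigma^2}2=\frac{V'''(0)^2}{144\,V''(0)^2}.$$
*The family $\nu_*$ is near-optimal, and every near-optimal family satisfies $\|\nu^\varepsilon-\nu_*\|_{\rm TV}\to0$.*

*Proof.* Let $\nu$ be near-optimal. By Proposition 3.3, $\limsup D_{\rm KL}(\nu\|\mu)\le\sigma^2/2$. Since $D_{\rm KL}\ge-2\log H$, alternative (a) of Proposition 3.4 is excluded.

In alternative (b), apply Fatou's lemma to $D_{\rm KL}(\nu\|\mu)=\mathbb E^\nu[w-1-\log w]$. This gives
$$\liminf D_{\rm KL}(\nu\|\mu)\ge\frac{\sigma^2}2+\mathbb E[e^{S_1}-1-S_1].$$
Hence $S_1=0$ almost surely and the divergence tends to $\sigma^2/2$. The sequence was arbitrary, so $d\nu_*/d\nu\to1$ in $\nu$-probability. Scheffé's lemma completes the proof. ∎

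For a near-optimal family, alternative (b) therefore holds with $S_1=S_2=0$, without passing to a subsequence. By (3.7) we also have $\sup_j|\lambda_j-1|\to0$.

## 4. Improved MCMC Sampling

We now turn these limits into statements about the sampler. We begin with two bounds that hold for every Gaussian. A gap bound like the second appears in [19].

**Lemma 4.1.** *There is a universal $c_0>0$ such that, for all $\nu\in\mathcal A$ and $\beta\in(0,1]$:*

*(i) $\bar\alpha\le H(\nu,\mu)^{1-\rho}$;*

*(ii) $\operatorname{gap}\le(1-\rho)\bar\alpha/c_0$ and $\Gamma(n)\ge c_0-n(1-\rho)\bar\alpha$.*

*Proof.* By (2.1) and Hölder's inequality,
$$\bar\alpha\le\mathbb E^\pi\sqrt{w(u)w(v)}\le\big(\mathbb E^\nu w^{(1+\rho)/2}\big)^{2/(1+\rho)},\qquad\mathbb E^\nu w^{(1+\rho)/2}\le H(\nu,\mu)^{1-\rho}\le1.$$
This proves (i).

Let $\zeta_j$ be the standardized Karhunen–Loève coordinates of $\nu$. Put $\varphi_j=1\wedge\zeta_j^+$ and $c_0=\operatorname{Var}_\nu\varphi_1$. Approximate $w$ in $L^1(\nu)$ by functions of finitely many coordinates. As $j\to\infty$, this shows that $\operatorname{Var}_\mu\varphi_j\to c_0$ and
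$$\mathcal E(\varphi_j)\to\tfrac12\bar\alpha\,\mathbb E^\pi(\varphi_1(u)-\varphi_1(v))^2\le(1-\rho)\bar\alpha.$$
Since $\mathrm{Id}-P^n\le n(\mathrm{Id}-P)$, (ii) follows. ∎

### 4.1. Acceptance Rate

**Theorem 4.2.** *For every near-optimal family and every $\beta\in(0,1]$,*
$$\lim_{\varepsilon\to0}\bar\alpha(\nu^\varepsilon,\beta)=\lim_{\varepsilon\to0}\Big(\sup_{\nu\in\mathcal A}\bar\alpha(\nu,\beta)\Big)=\operatorname{Erfc}\Big(\frac\sigma2\sqrt{1-\rho^3}\Big).$$

*Proof.* Apply Proposition 3.4 to an arbitrary sequence of Gaussians. In alternative (a), $\bar\alpha\to0$ by Lemma 4.1. In alternative (b),
$$\bar\alpha\to\mathbb E[e^{S_1}w_1\wedge e^{S_2}w_2]\le\mathbb E[w_1\wedge w_2],$$
by Jensen's inequality conditionally on $(N_1,N_2)$. Near-optimal families give equality.

If $\sigma=0$ the right side is $1$. Otherwise it equals $2\mathbb E[w_1;N_1>N_2]$. After reweighting by $w_1$, the variable $N_1-N_2$ is Gaussian with mean $-(1-\rho^3)\sigma^2$ and variance $2(1-\rho^3)\sigma^2$. This gives the formula. ∎

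The limit one found in [14, Proposition A.2] thus persists on path space exactly when $V'''(0)=0$. For $\nu=\gamma$ we have $S=-Y-\frac12\mathbb E^\gamma Y^2$, and the same computation gives
$$\bar\alpha(\gamma,\beta)\to\operatorname{Erfc}\Big(\frac\sigma2\sqrt{1-\rho^3+\tfrac92(1-\rho)}\Big),$$
which has the form found in [16]. For the double well at $\beta=1$ this is about $0.407$, against $0.724$ for the KL-optimal Gaussian.

### 4.2. Autocovariance

We need an estimate of the rate at which the chain leaves states of large weight. Suppose that $\sigma>0$ and that alternative (b) holds, and let $A_t=\{F<-t\}$. Then
$$\mu(A_t)\to p_t:=\mathbb E[w_1;N_1<-t]=\mathbb P\big(N(\sigma^2,\sigma^2)>t\big).$$
Also $\int_{A_t}\alpha\,d\mu\le\mathbb E^\pi[w(v);u\in A_t]\to\mathbb E[w_2;N_1<-t]$. Since $\mathbb E[w_2\mid N_1]=w_1\exp((1-\rho^3)N_1+(1-\rho^6)\sigma^2/2)$, we obtain
$$\limsup\int_{A_t}\alpha\,d\mu\le e^{\sigma^2/2-(1-\rho^3)t}\,p_t.\tag{4.1}$$

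**Theorem 4.3.** *(i) Fix $\beta\in(0,1]$ and a near-optimal family. There are $c,C,n_0$, depending only on $\sigma$ and $\beta$, such that for $n\ge n_0$*
$$\limsup_{\varepsilon\to0}\Big(\Gamma(n)+\|\nu^\varepsilon P^n-\mu^\varepsilon\|_{\rm TV}\Big)\le e^{-c\log^2n}.$$
*If $\sigma>0$, then also $\liminf_{\varepsilon\to0}\Gamma(n)\ge e^{-C\log^2n}$.*

*(ii) For standard pCN, where $\nu=\mu_0$, we have $\bar\alpha\le e^{-c\beta^2/\varepsilon}$ and $\Gamma(n)\ge c_0-Cn\varepsilon$, uniformly in $\beta$ and $n$.*

*Proof.* (i) We use a weak Poincaré comparison in the manner of [1]. For $0\le\varphi\le1$ and $M>1$,
$$\operatorname{Var}_\mu\varphi\le M\operatorname{Var}_\nu\varphi+\mu(w>M),$$
$$(1-\rho)\operatorname{Var}_\nu\varphi\le\tfrac12\mathbb E^\pi(\varphi(u)-\varphi(v))^2\le M\mathcal E(\varphi)+\nu(w<1/M).$$
Hence $\operatorname{Var}_\mu\varphi\le M^2\mathcal E(\varphi)/(1-\rho)+t_M$, where
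$$t_M=\mu(w>M)+\frac M{1-\rho}\,\nu(w<1/M).$$
Apply this to $P^j\varphi$. By positivity, $\mathcal E(P^j\varphi)\le\operatorname{Var}_\mu P^j\varphi-\operatorname{Var}_\mu P^{j+1}\varphi$, and $\Gamma$ is nonincreasing. Iteration gives
$$\Gamma(n)\le t_M+\exp\big(-\lfloor n/2\rfloor(1-\rho)/M^2\big).$$
The densities $w$ are uniformly integrable with limit $w_1$, so $\limsup_\varepsilon t_M\le e^{-c\log^2M}$ for large $M$. Taking $M=n^{1/4}$ proves the upper bound on $\Gamma$. The bound in total variation follows, because for any set $A$
$$|\nu P^n(A)-\mu(A)|\le\mathbb E^\nu|P^n1_A-\mu(A)|\le\nu(w<1/n)+n\,\Gamma(2n)^{1/2}.$$

For the lower bound, a union bound on the time of leaving $A_t$ gives
$$\Gamma(n)\ge\mu(A_t)-n\int_{A_t}\alpha\,d\mu-\mu(A_t)^2.$$
Take $t=(\log(4n)+\sigma^2/2)/(1-\rho^3)$. By (4.1), $\liminf_\varepsilon\Gamma(n)\ge p_t(\frac34-p_t)\ge e^{-C\log^2n}$ for large $n$.

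(ii) By Proposition 3.1, $H(\mu_0,\mu^\varepsilon)=Z_{\sqrt2\varepsilon}/\sqrt{Z_\varepsilon}\le e^{-c/\varepsilon}$. Now apply Lemma 4.1, using $1-\rho\ge\beta^2/2$ and $xe^{-cx/\varepsilon}\le C\varepsilon$. ∎

## 5. Spectral Gaps

Unlike the quantities of Section 4, the gap is sensitive to sets of arbitrarily small probability. We first treat a class of potentials that includes the double well, and then a class of symmetric single wells.

### 5.1. Asymmetric and Multiple Wells

**Theorem 5.1.** *(i) If $V'''(0)\ne0$, then $\sup_{\nu\in\mathcal A,\ \beta\in(0,1]}\operatorname{gap}(\nu,\beta)\to0$.*

*(ii) Suppose that $U$ takes a negative value, as it does if $V'''(0)\neq0$ or if $V$ has a second zero. Then, for every near-optimal family and fixed $\beta\in(0,1]$,*
$$\operatorname{gap}(\nu^\varepsilon,\beta)\le e^{-c/\varepsilon^2},\qquad\text{whereas}\qquad\operatorname{gap}(\mu_0,1)\ge e^{-C/\varepsilon}.$$

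*Proof.* (i) Suppose that the gap is bounded below along a sequence. By Lemma 4.1, so are $\beta$ and $H(\nu,\mu)$. Along a subsequence the step sizes converge and alternative (b) holds. Then (4.1) gives $\limsup\alpha_*\le e^{\sigma^2/2-(1-\rho^3)t}$ for every $t$. This contradicts $\operatorname{gap}\le\alpha_*$.

(ii) For $\nu=\mu_0$ we have $w\le1/Z_\varepsilon$, so $w(u)\wedge w(v)\ge Z_\varepsilon w(u)w(v)$. Thus $\operatorname{gap}(\mu_0,1)\ge Z_\varepsilon\ge e^{-C/\varepsilon}$.

Now let $\nu$ be near-optimal. Put $\ell=\log(d\nu/d\gamma)$ and $\Delta=R+\ell$, so that $\Delta=-\log w+\text{const}$. Let $h(s)=\min\{s,1,L-s\}$. We claim that, for $X\sim\nu$ and fixed $x\in\mathbb R$ and $\eta>0$,
$$\varepsilon^2\Delta(X+xh)\to U(x)\ \text{in probability},\qquad\mathbb P\big(\varepsilon^2\Delta(X+xh)<U(x)-\eta\big)\le e^{-c/\varepsilon^2}.\tag{5.1}$$

Consider $\ell$ first. In the coordinates of (3.8), $\sum_jh_j^2=\varepsilon^{-1}\int_0^L(h'^2+V''(\bar x)h^2)\,ds\le C\varepsilon^{-2}$. The difference $\ell(X+xh)-\ell(X)$ is Gaussian. Its mean is
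$$\sum_j\big(xh_jm_j+\tfrac12x^2h_j^2(1-\lambda_j^{-1})\big)=o(\varepsilon^{-2}),$$
and its variance is $x^2\sum_jh_j^2(\lambda_j-1)^2/\lambda_j=O(\varepsilon^{-2})$. Moreover $\ell(X)$ is tight, and $\nu(\ell<-t)\le e^{-t}$. So $\ell$ satisfies (5.1) with $0$ in place of $U(x)$.

Next, with $z=\sqrt\varepsilon y$,
$$\varepsilon^2R(X+xh)=\varepsilon\int_0^L(V-\widehat V)(s,\bar x+xh+z)\,ds.$$
For $z=0$ this tends to $U(x)$. Including $z$ changes the integrand by at most $C(|z|+|z|^K)$. Because $V\ge0$ and $\widehat V$ is quadratic, it lowers the integrand by at most $C(|z|+z^2)$.

By (3.3) and (3.8), the pointwise mean and variance of $y$ under $\nu$, and its covariance operator on $L^2(0,L)$, are uniformly bounded. This gives the convergence in probability. By Gaussian concentration, $\varepsilon\int z^2ds=\varepsilon^2\|y\|_{L^2}^2$ exceeds any fixed positive number with probability at most $e^{-c/\varepsilon^2}$. Since $\varepsilon\int|z|\,ds\le(\varepsilon\int z^2ds)^{1/2}$, this proves (5.1).

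As $U$ takes a negative value and $U(\rho^nx)\to0$ for every $x$, there is an $x_0$ with $3\eta:=U(\rho x_0)-U(x_0)>0$. If $(X,X')\sim\pi$, then $X'+\rho x_0h$ is a proposal from $X+x_0h$, and the law of $X+x_0h$ is equivalent to $\mu$. By (5.1), the event $A=\{\varepsilon^2\Delta(X+x_0h)\le U(x_0)+\eta\}$ has probability at least $1/2$. Applying (5.1) to $X'$ with $x=\rho x_0$ gives
$$\tfrac12\alpha_*\le\mathbb E[\alpha(X+x_0h);A]\le e^{-\eta/\varepsilon^2}+e^{-c/\varepsilon^2}.$$
Since $\operatorname{gap}\le\alpha_*$, the proof is complete. ∎

### 5.2. Symmetric Single Wells

**Theorem 5.2.** *Suppose that $a=0$ and that $U$ is even and convex, with $U(x)\ge cx^4$. Let $\nu^\varepsilon$ minimize $D_{\rm KL}(\cdot\|\mu^\varepsilon)$ over $\mathcal A$. Then, for every $\beta\in(0,1]$,*
$$\lim_{\varepsilon\to0}\operatorname{gap}(\nu^\varepsilon,\beta)=\min\{1-\rho,\ e^{-\vartheta}\},\qquad\vartheta=(1-\rho^4)\frac{V''''(0)}{16\,V''(0)}.$$

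*Proof.* We identify the minimizer, and then compute the quantities in Proposition 2.1.

Here $\bar x=0$, and under $\gamma$ the path $y$ is centered with inverse covariance $-d^2/ds^2+\omega^2$. Put $U_\varepsilon(x)=\varepsilon^{-2}U(\sqrt\varepsilon x)$ and $q=V''''(0)/24$. Then $R=\varepsilon\int_0^LU_\varepsilon(y)\,ds$, and
$$|U_\varepsilon(x)-qx^4|+|U_\varepsilon''(x)-12qx^2|\le C\sqrt\varepsilon(1+|x|)^K.\tag{5.2}$$
Up to a constant, $D_{\rm KL}(\nu\|\mu)=D_{\rm KL}(\nu\|\gamma)+\mathbb E^\nu R$. Removing a nonzero mean lowers the first term. It does not raise the second, since $R$ is even and convex. So the minimizer $\nu$ is centered.

Put $g(s)=\mathbb E^\nu y_s^2$ and $b(s)=\mathbb E^\nu U_\varepsilon''(y_s)\ge0$. Define a Gaussian $\tilde\nu$ by $d\tilde\nu/d\gamma\propto\exp(-\frac\varepsilon2\int by^2ds)$. Then
$$-\log w=\varepsilon\int_0^L\psi_s(y_s)\,ds+\log\frac{d\nu}{d\tilde\nu}+\text{const},\qquad\psi_s(x)=U_\varepsilon(x)-\tfrac12b(s)x^2+3qg(s)^2.$$
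For a quadratic polynomial $p$ and small $|t|$, the normalized measure $e^{tp}\nu$ lies in $\mathcal A$. Differentiating the divergence at $t=0$ shows that $\log w$ is uncorrelated with $p$. The same is true of each $\psi_s(y_s)$, whose first and second Hermite coefficients vanish. The quadratic polynomial $\log(d\nu/d\tilde\nu)$ is therefore uncorrelated with itself, and $\nu=\tilde\nu$.

The inverse covariance of $y$ under $\nu$ is thus $-d^2/ds^2+\omega^2+\varepsilon b$. In particular $g(s)\le G(s,s)\le1/(2\omega)$. By (5.2), $b=12qg+O(\sqrt\varepsilon)$ is bounded, and hence $g(s)\ge(1-C\varepsilon)G(s,s)$. We conclude that
$$\varepsilon\int_0^Lg^2ds\to\frac1{4\omega^2},\qquad|\psi_s(x)-q\,\mathrm{He}(x;g(s))|\le C\sqrt\varepsilon(1+|x|)^K.\tag{5.3}$$
The covariance operator is at most $\omega^{-2}$, so the Gaussian Poincaré inequality gives $\operatorname{Var}_\nu\log w\le C\varepsilon^2L\to0$. Thus $\delta\to0$ in Proposition 2.1, and it remains to prove that $\alpha_*\to e^{-\vartheta}$.

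Fix a current path $y$. The proposal is $\rho y+\beta\xi$, where $\xi$ has the law of $y$ under $\nu$, and
$$T=\varepsilon\int_0^L\big(\psi_s(y_s)-\psi_s(\rho y_s+\beta\xi_s)\big)\,ds.$$
Write $T=T_1+T_2$, where $T_1$ is the integral over $\{|y_s|\le M\}$. Mehler's formula gives $\mathbb E\,\mathrm{He}(\rho x+\beta\xi_s;g(s))=\rho^4\mathrm{He}(x;g(s))$. Since $\mathrm{He}(x;g)\ge-6g^2$, (5.3) yields, uniformly in $y$,
$$\mathbb ET_1=(1-\rho^4)q\,\varepsilon\int_{\{|y_s|\le M\}}\mathrm{He}(y_s;g(s))\,ds+O_M(\sqrt\varepsilon)\ge-\vartheta-O_M(\sqrt\varepsilon).\tag{5.4}$$
The Poincaré inequality gives $\operatorname{Var}T_1=O_M(\varepsilon)$, also uniformly in $y$.

By convexity, $U_\varepsilon(\rho x+\beta\xi_s)\le\rho U_\varepsilon(x)+C(1+|\xi_s|)^K$. Since $U_\varepsilon(x)\ge cx^4$, the integrand of $T$ is at least $cy_s^4-C(1+|\xi_s|)^K$. Therefore
$$\mathbb E\,T_2^-\le\sup_s\mathbb E\big(C(1+|\xi_s|)^K-cM^4\big)^+,$$
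which tends to zero as $M\to\infty$, uniformly in $y$ and $\varepsilon$. The function $t\mapsto1\wedge e^t$ is nondecreasing and $1$-Lipschitz. Letting $\varepsilon\to0$ and then $M\to\infty$ gives $\liminf\alpha_*\ge e^{-\vartheta}$.

For the converse, consider the paths within uniform distance $\varepsilon$ of $\sqrt{3g}$. This function is continuous and vanishes at both endpoints, so these paths form a set of positive measure. On this set $T_2=0$ for large $M$, and $\mathbb ET_1\to-\vartheta$ by (5.3) and (5.4). Hence $\limsup\alpha_*\le e^{-\vartheta}$. ∎

For $V(x)=x^4+x^2/2$ the limit is $\min\{1-\rho,e^{-3(1-\rho^4)/2}\}$. The independence sampler then has acceptance rate tending to one, but gap tending to $e^{-3/2}\approx0.22$. The largest limiting gap is about $0.31$, attained near $\rho=0.69$.

## 6. Conclusions

For the conditioned diffusions (1.1), minimizing the KL divergence asymptotically maximizes the pCN acceptance rate over all Gaussians, simultaneously for every step size. Started from that Gaussian, the chain reaches any fixed accuracy in a number of steps that is bounded as the temperature decreases. This proves, for the double well, the robustness observed numerically in [14].

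The improvement in the spectral gap asked for there does hold for the symmetric wells of Theorem 5.2. It fails for the double well, where the optimized chain has a smaller gap than the unoptimized independence sampler.

Theorems 5.1 and 5.2 do not exhaust Assumption 1.1. We have also not treated vector-valued paths, or the corresponding question for Bayesian inverse problems.

## Appendix A. Details of the Uniform Integrability Estimate

Here we prove Proposition 3.1. We show that the path stays in $I$, dominate the confined paths by a diffusion, and bound the entropy of that diffusion relative to $\gamma$. The first two steps are probabilistic forms of the Agmon estimate and the WKB construction of semiclassical analysis [6].

The zeros of $V$ are finite in number. Using cutoffs, choose a smooth, compactly supported $f_2$ with $f_2^2\le2V$, with $f_2=f$ on $I$, and with $f_2'=\sqrt{V''}$ at each zero of $V$. Fix $\tau>0$ such that $|f(x)|,|f_2(x)|\le|x|/\tau$, and put $L'=L-\tau$. Then
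$$\frac{d\mu_0}{d\mathbb W}\Big|_{[0,L']}=\frac{e^{a^2/2}}{\sqrt{\varepsilon\tau}}\exp\Big(-\frac{X_{L'}^2}{2\varepsilon\tau}\Big).\tag{A.1}$$
Given the path up to time $L'$, the remainder under $\mu_0$ is a Brownian bridge to $0$. We extend any law on $[0,L']$ to $[0,L]$ by appending this bridge. Let $\zeta$ be the first time at which $X$ hits $\partial I$.

### A.1. Confinement

Let $0\le\chi\le1$ be smooth, equal to $1$ near $[0,a]$, and supported in the interior of $I$. Put $f_1=\chi f$. For $\theta\in(0,1)$ define $\Psi_i(x)=\theta\int_0^xf_i$, $i=1,2$. For small $\varepsilon$,
$$\frac V\varepsilon-\frac{\Psi_i'^2}{2\varepsilon}+\frac{\Psi_i''}2\ge\frac{(1-\theta^2)V}\varepsilon+\frac{\Psi_i''}2\ge\frac{\theta^2\omega}2,$$
on $I$ if $i=1$ and on $\mathbb R$ if $i=2$. Indeed, $\Psi_i''\ge\theta^2\omega$ near the relevant zeros of $V$. Elsewhere $V$ is bounded away from zero and $\Psi_i''$ is bounded.

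By Itô's formula, the processes
$$M^i_t=\exp\Big(-\frac{\Psi_i(X_t)}\varepsilon-\frac1\varepsilon\int_0^tV(X_s)\,ds+\frac{\theta^2\omega t}2\Big)$$
are $\mathbb W$-supermartingales, provided $M^1$ is stopped at $\zeta$.

On $\partial I$ we have $\Psi_2-\Psi_1=\theta\int_0^x(1-\chi)f\ge\theta c_1$, where $c_1>0$ does not depend on $\theta$. Optional stopping gives
$$\mathbb E^{\mathbb W}[M^2_{L'};\zeta\le L']\le\mathbb E^{\mathbb W}[M^2_\zeta;\zeta\le L']\le e^{-\theta c_1/\varepsilon}\,\mathbb E^{\mathbb W}M^1_{\zeta\wedge L'}\le e^{-\theta(c_1+W(a))/\varepsilon}.$$
Choose $\theta$ so close to $1$ that $\theta(c_1+W(a))+\theta^2\omega/2>J$. Using (A.1), $V\ge0$ and $\Psi_2(x)\le x^2/(2\tau)$, we obtain
$$\mathbb E^{\mu_0}[e^{-\Phi};\zeta\le L']\le C\varepsilon^{-1/2}e^{-\theta^2\omega L'/2}\,\mathbb E^{\mathbb W}[M^2_{L'};\zeta\le L']\le e^{-c/\varepsilon}z_\varepsilon.\tag{A.2}$$

### A.2. Domination by a Diffusion

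Let $W_1$ be a primitive of $(f'-\omega)/(2f)$. That function is smooth and compactly supported, so $W_1$ and its derivatives are bounded. For $\Psi=W+\varepsilon W_1$ we have, on $I$,
$$\frac{\Psi'^2}{2\varepsilon}-\frac{\Psi''}2=\frac V\varepsilon-\frac\omega2+\frac\varepsilon2(W_1'^2-W_1'').\tag{A.3}$$
Let $\mathbb Q$ be the law of $dX=-\Psi'(X)\,ds+\sqrt\varepsilon\,dB$, $X_0=a$, on $[0,L']$, extended by the bridge. Then
$$\frac{d\mathbb Q}{d\mathbb W}\Big|_{[0,L']}=\exp\Big(\frac{\Psi(a)-\Psi(X_{L'})}\varepsilon-\int_0^{L'}\Big(\frac{\Psi'^2}{2\varepsilon}-\frac{\Psi''}2\Big)(X_s)\,ds\Big).$$
The last term of (A.3) has bounded integral, because $\varepsilon L=1$. Using (A.1), $V\ge0$ and $W(x)\le x^2/(2\tau)$, we get for every event $A$
$$\mathbb E^{\mu_0}[e^{-\Phi};A,\ \zeta>L']\le Cz_\varepsilon\,\mathbb Q(A).\tag{A.4}$$

Together, (A.2) and (A.4) give $Z_\varepsilon\le Cz_\varepsilon$. Jensen's inequality, (3.2) and (3.4) give $Z_\varepsilon\ge\widehat Z_\varepsilon e^{-\mathbb E^\gamma R}\ge cz_\varepsilon$. Hence $Z_\varepsilon\asymp z_\varepsilon$, and
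$$\mu(A)\le C\,\mathbb Q(A)+Ce^{-c/\varepsilon}\qquad\text{for every }A.\tag{A.5}$$

### A.3. Entropy Estimate

Under $\mathbb Q$, on $[0,L']$,
$$dy=-\tilde ky\,ds-\sqrt\varepsilon\,W_1'(X)\,ds+dB,\qquad\tilde k=\int_0^1f'\big(\bar x+t(X-\bar x)\big)\,dt.$$
The coefficient $\tilde k$ is bounded, and it differs from $\int_0^1f'(tX)\,dt=f(X)/X\ge c$ by at most $C\bar x(s)$. So $\tilde k\ge c/2$ after a fixed deterministic time. Itô's formula and Gronwall's inequality then give $\sup_{s\le L'}\mathbb E^{\mathbb Q}y_s^4\le C$.

Let $\mathbb G'$ be $\mathbb G$ on $[0,L']$, extended by the bridge. Since $|\tilde k-k|\le C\sqrt\varepsilon|y|$, Girsanov's theorem yields
$$D_{\rm KL}(\mathbb Q\|\mathbb G')=\frac12\mathbb E^{\mathbb Q}\int_0^{L'}\big((\tilde k-k)y+\sqrt\varepsilon\,W_1'(X)\big)^2ds\le C\varepsilon L=C.$$
From (3.1), (3.2) and (A.1),
$$\log\frac{d\mathbb G'}{d\gamma}=O(1)+\frac1\varepsilon\Big(\frac{X_{L'}^2}{2\tau}-\widehat W(L',X_{L'})+\int_{L'}^L\widehat V(s,X_s)\,ds\Big),$$
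where the $O(1)$ term is deterministic. We have $|\widehat V(s,x)|+|\widehat W(s,x)|\le C(\bar x(s)^2+x^2)$, and $\bar x(s)^2+\mathbb E^{\mathbb Q}X_s^2\le C\varepsilon$ for $s\in[L',L]$. The right side therefore has bounded $\mathbb Q$-expectation, and $D_{\rm KL}(\mathbb Q\|\gamma)\le C$.

Finally let $A=\{d\mu/d\gamma>M\}$, so that $\gamma(A)\le1/M$. The entropy inequality gives
$$\mathbb Q(A)\le\frac{D_{\rm KL}(\mathbb Q\|\gamma)+\log2}{\log M}.$$
With (A.5), this proves Proposition 3.1. ∎
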